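# Target Domains for Higher-Dimensional Reaction–Diffusion PDEs: Volume and Boundary Area as Feedback Invariants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when a static boundary feedback makes a reaction–diffusion equation on one domain equivalent to a Dirichlet problem, with the same diffusivity, on another. The plant is posed on a smooth bounded domain of dimension $d\ge2$ whose periodic billiard trajectories have measure zero. It is actuated on a part of the boundary from which the wave equation is observable, for instance the whole boundary. The target is any bounded Lipschitz domain obeying the two-term Weyl law, for instance a box or a ball. First, we prove that the equivalence is possible if and only if the two domains have the same volume. Second, it is possible with a compact feedback if and only if they also have the same boundary area. Finally, the construction assigns the entire closed-loop spectrum, with a Riesz basis of eigenfunctions, whenever the prescribed frequencies differ from the Dirichlet frequencies by a convergent sequence. The feedback laws are infinite-dimensional and bounded on $H^1$. The reaction coefficients are arbitrary bounded functions.

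## 1. Introduction

### 1.1 From target systems to target domains

Backstepping stabilizes a PDE by constructing a boundary feedback together with an invertible transformation that maps the closed loop to a chosen target system [1, 2]. In more than one space dimension, the classical designs rely on geometries in which variables separate, such as parallelepipeds [3] and balls [4].

To reach irregular geometries, Vazquez [5] proposed that the designer choose a *target domain* as well as a target equation. In his construction the plant is embedded in a square or a disk and the PDE is simulated on the added region. The plant then evolves as part of a system on the regular domain. The price is a controller that has to solve a PDE online. The proposal raises a basic question. Which domains can serve as targets in the usual sense of backstepping, that is, through a static feedback and an invertible change of state?

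The static designs known to us keep the domain fixed. Belhadjoudja [6] removes the simulation for the piano-shaped example of [5], with a target system posed on the piano itself. Fredholm backstepping [7] shifts the whole spectrum by a constant. Its general form in [8] requires eigenvalues growing like $n^\alpha$ with $\alpha>1$, which excludes the Laplacian when $d\ge2$. Boulard and Hayat [9] treat parabolic systems in any dimension, with a target in which finitely many eigenvalues are moved. The classical theorems on the assignment of infinitely many eigenvalues [10, 11] concern separated spectra.

A change of domain is a much larger modification. It typically moves the eigenvalues by unbounded amounts, across an unbounded number of their neighbours, and it changes their multiplicities.

### 1.2 Contribution and organization

We answer the question for smooth plants under two standard geometric assumptions, wave observability and non-periodicity, and for targets obeying the two-term Weyl law. Volume is then the only obstruction. If the feedback must be compact, the only additional obstruction is boundary area. In the language of Kac [12], these two quantities are all that can still be heard of the plant's domain once the loop is closed.

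Section 2 states this classification and proves that its conditions are necessary.

Section 3 shows how to correct an approximate transformation into an exact one. Wave controls are used for a parabolic purpose, as in Russell [13], and the resulting estimate plays the role of Kadec's theorem for exponentials [14].

Section 4 contains the main construction. It shifts all frequencies by an arbitrary constant, using a transformation supported near one actuated boundary point. This step is not perturbative, and it uses $d\ge2$.

Section 5 assembles the control law and gives applications, including a cube and a ball as targets for every plant satisfying the assumptions. Section 6 discusses the limits of the results.

## 2. Target Domains and Their Invariants

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected open set with $C^\infty$ boundary and outer normal $\nu$. Let $\Gamma\subset\partial\Omega$ be open. Consider the plant

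$$
u_t=\epsilon\Delta u+\lambda(x)u\ \text{ in }\Omega,\qquad u=U\ \text{ on }\Gamma,\qquad u=0\ \text{ on }\partial\Omega\setminus\Gamma, \tag{2.1}
$$

and, on a bounded Lipschitz domain $\Omega_*\subset\mathbb R^d$, the target system

$$
w_t=\epsilon\Delta w-c(x)w\ \text{ in }\Omega_*,\qquad w=0\ \text{ on }\partial\Omega_*. \tag{2.2}
$$

Here $\epsilon>0$, and $\lambda$ and $c$ are real, bounded and measurable.

Write $L=-\Delta+p$ with $p=-\lambda/\epsilon$. Let $L_*$ be the Dirichlet realization of $-\Delta+c/\epsilon$ on $\Omega_*$. Let $A=-\Delta$ with domain $D(A)=H^2\cap H^1_0(\Omega)$, and denote its eigenvalues by $k_1^2\le k_2^2\le\cdots$. We call the $k_n$ the Dirichlet frequencies.

The trace on $\partial\Omega$ is $\gamma$, and $H^s_\Gamma$ is the space of $u\in H^s(\Omega)$ with $\gamma u=0$ outside $\Gamma$. Unmarked norms of functions are $L^2$ norms. Spaces are real and are complexified when Fourier analysis is used.

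**Definition 1 (Feedback).** A *feedback* is a linear operator $K$, bounded from $H^1(\Omega)$ to $H^{1/2}(\partial\Omega)$ and from $H^2(\Omega)$ to $H^{3/2}(\partial\Omega)$, whose values vanish outside $\Gamma$. It is *compact* if it is compact from $H^2(\Omega)$ to $H^{3/2}(\partial\Omega)$. The closed-loop operator $L_K$ is $L$ with domain
$$D_K=\{u\in H^2(\Omega):\gamma u=Ku\}.$$

Thus a feedback may be as singular as the trace. Integral feedbacks with smooth kernels are compact.

**Definition 2 (Target Domain).** The domain $\Omega_*$ is a *target domain* for (2.1) under the feedback $K$ if there is an isomorphism $T:L^2(\Omega_*)\to L^2(\Omega)$ with $TD(L_*)=D_K$ and $L_KT=TL_*$.

In that case (2.1) with $U=Ku$ generates an analytic semigroup. Its solutions are exactly the functions $u=Tw$ with $w$ a solution of (2.2).

We make two assumptions on the plant.

**(A1) Wave observability.** There are $\chi\in C_c^\infty(\Gamma)$ and $\tau_0>0$ such that every finite-energy solution of $z_{tt}+Az=0$ satisfies
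$$\|\nabla z(0)\|^2+\|z_t(0)\|^2\le C\int_0^{\tau_0}\!\!\int_{\partial\Omega}|\chi\,\partial_\nu z|^2 .$$

**(A2) Non-periodicity.** The initial conditions of periodic billiard trajectories form a null set in $\Omega\times\mathbb S^{d-1}$.

Assumption (A1) always holds for $\Gamma=\partial\Omega$ [15], and more generally under the geometric control condition [16]. Assumption (A2) holds for generic smooth domains [17] and for strictly convex analytic ones [18]. Ivrii conjectured that it always holds. The planar case of the conjecture is the subject of the recent preprint [19], which we do not use.

Under (A2), Ivrii's theorem [20] gives the *two-term Weyl law*

$$
N(k):=\#\{n:k_n\le k\}=ak^d+bk^{d-1}+o(k^{d-1}),\qquad a=\frac{v_d|\Omega|}{(2\pi)^d},\quad b=-\frac{v_{d-1}|\partial\Omega|}{4(2\pi)^{d-1}}, \tag{2.3}
$$

where $v_d$ is the volume of the unit ball. Equivalently,

$$
k_n=(n/a)^{1/d}-\frac{b}{da}+o(1). \tag{2.4}
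$$

Boxes, balls and ellipses obey the same law [18].

**Theorem 1 (Classification of Target Domains).** *Assume (A1) and (A2). Let $\Omega_*$ obey the two-term Weyl law, and fix any bounded $\lambda$ and $c$.*

1. *$\Omega_*$ is a target domain under some feedback if and only if $|\Omega_*|=|\Omega|$.*
2. *$\Omega_*$ is a target domain under some compact feedback if and only if $|\Omega_*|=|\Omega|$ and $|\partial\Omega_*|=|\partial\Omega|$.*

Sufficiency is proved in Section 5. Necessity rests on the classical principle that a change of boundary condition affects the resolvent like an operator in dimension $d-1$ (see [21]).

**Proposition 2 (Feedback Invariants).** *Let $\Omega$ and $\Omega_*$ obey the two-term Weyl law, and let $\Omega_*$ be a target domain under $K$. Then $|\Omega_*|=|\Omega|$. If $K$ is compact, then also $|\partial\Omega_*|=|\partial\Omega|$.*

*Proof.* Fix an integer $m>d/2$ and let $s\to+\infty$. We write $\mathsf s_j$ for singular values and $\|\cdot\|_m$ for the Schatten norm of order $m$.

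*Step 1 (Resolvent decomposition).* Put $G=(A+s)^{-1}$ and $G_K=(L_K+s)^{-1}=T(L_*+s)^{-1}T^{-1}$. Both have norm $O(1/s)$ and Schatten norm $O(s^{d/2m-1})$. By the closed graph theorem and the resolvent identity, $G_K:L^2\to H^2$ is bounded uniformly in $s$.

Let $D_sg$ be the solution of $(s-\Delta)u=0$, $\gamma u=g$. Then
$$G_K=G+Z-GpG_K,\qquad Z=D_sKG_K .$$
In particular $\|Z\|=O(1/s)$. Since $\|GpG_K\|_m=O(s^{d/2m-2})$, Hölder's inequality gives
$$\operatorname{tr}G_K^m=\operatorname{tr}(G+Z)^m+O(s^{d/2-m-1}).$$

*Step 2 (Boundary terms).* For $i\ge0$, the adjoint of $G^iD_s$ is $-\partial_\nu G^{i+1}$. This operator is bounded from $L^2(\Omega)$ to $H^{2i+1/2}(\partial\Omega)$ uniformly in $s$. The embedding $H^{3/2}(\partial\Omega)\subset H^{-2i-1/2}(\partial\Omega)$ has singular values $O(j^{-(2i+2)/(d-1)})$. Hence
$$\mathsf s_j(G^iZ)\le\delta_j\,j^{-(2i+2)/(d-1)},\qquad 0\le i<m,$$
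with a bounded sequence $\delta_j$ independent of $s$. If $K$ is compact, approximation by finite-rank operators lets us take $\delta_j\to0$.

Expand $(G+Z)^m-G^m$. After a cyclic permutation, each term is a product of factors $G^iZ$ in which the numbers $i+1$ add up to $m$. The $j$-th singular value of such a product is at most
$$\min\{Cs^{-m},\ \delta_j'\,j^{-2m/(d-1)}\},$$
where $\delta_j'$ has the same properties as $\delta_j$. Split the sum over $j$ at $\theta s^{(d-1)/2}$, with $\theta>0$ arbitrary. This gives

$$
\operatorname{tr}(L_*+s)^{-m}-\operatorname{tr}(A+s)^{-m}=O(s^{(d-1)/2-m}), \tag{2.5}
$$

with $o$ in place of $O$ if $K$ is compact.

*Step 3 (Comparison).* By (2.3),
$$\operatorname{tr}(A+s)^{-m}=C_1|\Omega|s^{d/2-m}-C_2|\partial\Omega|s^{(d-1)/2-m}+o(s^{(d-1)/2-m}),$$
where $C_1,C_2>0$ depend only on $d$ and $m$. A bounded potential changes the frequencies by $o(1)$, so the same formula holds for $L_*$ and $\Omega_*$. Both claims now follow from (2.5). ∎

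## 3. Solution of the Kernel Equation by Wave Controls

Let $\mu_n$ be the eigenvalues of $L_*$, and let $u_n$ be the image under $T$ of the $n$-th eigenfunction. The kernel equation $LT=TL_*$ says that $u_n\in\mathcal N(\mu_n)$, where
$$\mathcal N(\mu)=\{u\in H^2_\Gamma:Lu=\mu u\}.$$
Invertibility of $T$ says that $(u_n)$ is a Riesz basis of $L^2(\Omega)$. This section provides the tools to turn approximate solutions into such a basis.

### 3.1 High frequencies

**Lemma 3 (Smooth Wave Controls).** *Assume (A1). There are $\tau>0$ and a bounded linear map $f\mapsto V(\cdot)f$ from $L^2(\Omega)$ to $C([0,\tau];H^2_\Gamma)\cap C^2([0,\tau];L^2)$ such that*
$$V''=\Delta V,\qquad V(0)=-A^{-1},\qquad V'(0)=V(\tau)=V'(\tau)=0 .$$

*Proof.* We follow the construction of Ervedoza and Zuazua [22]. Two facts from [23] are used. Finite-energy Dirichlet waves have square-integrable normal derivatives on bounded time intervals. Waves with initial data in $L^2\times H^{-1}$ and boundary data in $L^2$ are continuous in time with values in $L^2(\Omega)$.

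Take $\tau>\tau_0$ and $0\le\rho\in C_c^\infty(0,\tau)$ equal to $1$ on an interval of length $\tau_0$. Let $\mathcal A$ be the wave generator on $H_0^1\times L^2$. The form $\iint\rho\chi^2\,\partial_\nu z\,\partial_\nu\tilde z$ defines a bounded operator $\mathcal G$ on the initial data, which is coercive by (A1).

The operator $e^{-t\mathcal A}\mathcal Ge^{t\mathcal A}$ is obtained by translating $\rho$, so it is smooth in $t$ in the operator norm. The same holds for its inverse. Therefore $\mathcal G^{-1}$ is bounded on $D(\mathcal A^2)$.

Let $z$ be the Dirichlet wave with data $\mathcal G^{-1}(0,A^{-1}f)\in D(\mathcal A^2)$, and put $g=\rho\chi^2\partial_\nu z$. Then
$$g\in C([0,\tau];H^{3/2}(\partial\Omega))\cap H^2_0(0,\tau;L^2(\partial\Omega)).$$
By Green's formula, the wave $v$ with data $(-A^{-1}f,0)$ and boundary value $g$ is at rest at time $\tau$.

The functions $v_t$ and $v_{tt}$ are waves with data $(0,f)$ and $(f,0)$ and boundary values $g_t$ and $g_{tt}$. Hence $v\in C^2([0,\tau];L^2)$. Elliptic regularity for $\Delta v=v_{tt}$, $\gamma v=g$ gives $v\in C([0,\tau];H^2_\Gamma)$. Set $V(t)f=v(t)$. ∎

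For $\kappa>0$ define

$$
R(\kappa)=\int_0^\tau V''(t)\frac{\sin\kappa t}{\kappa}\,dt=V(0)-\kappa\int_0^\tau V(t)\sin\kappa t\,dt. \tag{3.1}
$$

The second expression follows from two integrations by parts. Together they show that

$$
R(\kappa):L^2\to H^2_\Gamma,\qquad(\Delta+\kappa^2)R(\kappa)=I,\qquad\|R(\kappa)\|_{L^2\to L^2}\le C/\kappa. \tag{3.2}
$$

We need to use these right inverses at all frequencies at once. Let $1\le\kappa_1\le\kappa_2\le\cdots$ tend to infinity. Let $\Lambda=\operatorname{diag}(\kappa_n)$ in the standard basis $(e_n)$ of $\ell^2$, and let $\mathcal H_s$ be the sequence space with norm $\|\Lambda^sw\|_{\ell^2}$. For $j\ge1$, let $E_j$ be the projection on the indices with $j\le\kappa_n<j+1$.

For a linear map $F$ from finite sequences to $L^2(\Omega)$, put
$$\|F\|_*=\sup_j j^{-1}\|FE_j\| .$$
We call $F$ *negligible* if $\|FE_j\|=o(j)$.

**Lemma 4 (Inhomogeneous Kernel Equation).** *Assume (A1) and define $Xe_n=R(\kappa_n)Fe_n$. Then*
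$$\|X\|_{\mathcal H_s\to H^s(\Omega)}\le C\|F\|_*,\qquad s=0,1,2 .$$
*If $F$ is negligible, these three operators are compact.*

*Proof.* Choose a Schwartz function $\vartheta$ with $|\vartheta|\ge1$ on $[-\tau,\tau]$ and $\operatorname{supp}\hat\vartheta\subset[-1,1]$. The vector $\hat\vartheta(k-\Lambda)w$ involves at most three of the $E_j$. Plancherel's theorem therefore gives
$$\int_{-\tau}^{\tau}\|F\Lambda^{-1}e^{it\Lambda}w\|^2dt\le C\int_{\mathbb R}\|F\Lambda^{-1}\hat\vartheta(k-\Lambda)w\|^2dk\le C\|F\|_*^2\|w\|_{\ell^2}^2 .$$
By (3.1),
$$Xw=\int_0^\tau V''(t)F\Lambda^{-1}\sin(t\Lambda)w\,dt=V(0)Fw-\int_0^\tau V(t)F\Lambda^{-1}\sin(t\Lambda)\Lambda^2w\,dt .$$
The first formula gives the case $s=0$. The second gives $s=2$, because
$$\|Fw\|\le\|F\|_*\sum_jj\|E_jw\|_{\ell^2}\le C\|F\|_*\|w\|_{\mathcal H_2}.$$
Interpolation gives $s=1$. A negligible $F$ is the limit in $\|\cdot\|_*$ of its finite-rank truncations, which proves compactness. ∎

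### 3.2 Low frequencies

Lemma 4 will leave a defect of finite dimension. Removing it requires care, because the target may have multiple eigenvalues. The dimension count below is modelled on Rosenbrock's control structure theorem [24].

**Lemma 5 (Completion).** *Assume (A1). Let $\mu_n$ be nondecreasing, with $\mu_n\to\infty$ and $\sqrt{\mu_{n+1}}-\sqrt{\mu_n}\to0$. Suppose that $u_n\in\mathcal N(\mu_n)$, $n>n_0$, form a Riesz basis of a closed subspace of codimension $n_0$ in $L^2(\Omega)$. Then $L^2(\Omega)$ has a Riesz basis $\tilde u_n\in\mathcal N(\mu_n)$, $n\ge1$, with $\tilde u_n=u_n$ for all large $n$.*

*Proof. Step 1 (Duality).* Let $\mathcal D=\{z\in D(A):\partial_\nu z=0\text{ on }\Gamma\}$. By unique continuation, $L$ has no eigenvector in $\mathcal D$ or in its complexification. Green's formula gives

$$
\langle Lz,h\rangle=\mu\langle z,h\rangle,\qquad z\in\mathcal D,\ h\in\mathcal N(\mu). \tag{3.3}
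$$

Conversely,

$$
v\perp\mathcal N(\mu)\quad\Longrightarrow\quad v=(L-\mu)z\ \text{ for some }z\in\mathcal D. \tag{3.4}
$$

To see this, let $\mathcal E\subset\mathcal N(\mu)$ be the Dirichlet eigenspace, possibly trivial. Since $v\perp\mathcal E$, we have $v=(L-\mu)z_0$ with $z_0\in D(A)$. Every $g\in C_c^\infty(\Gamma)$ orthogonal to $\partial_\nu\mathcal E$ is the trace of some $h\in\mathcal N(\mu)$, and then $\int g\,\partial_\nu z_0=-\langle v,h\rangle=0$. Thus $\partial_\nu z_0=\partial_\nu\phi$ on $\Gamma$ for some $\phi\in\mathcal E$, and $z=z_0-\phi$ proves (3.4).

*Step 2 (Releasing a block of high modes).* Increasing $n_0$ if necessary, assume $\mu_{n_0}<\mu_{n_0+1}$. Choose $n_0+1$ consecutive distinct values far out in the sequence, and let $I_1$ be the set of all their indices. Let $\kappa^2$ be one of these values.

By (3.2), for large $\kappa$ the operator $\tilde R=-R(\kappa)(I-pR(\kappa))^{-1}$ is a right inverse of $L-\kappa^2$ with norm $O(1/\kappa)$. Hence
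$$u_n'=u_n+(\kappa^2-\mu_n)\tilde Ru_n\in\mathcal N(\kappa^2),\qquad n\in I_1 .$$
We have $\max_{I_1}|\kappa^2-\mu_n|=o(\kappa)$. So, if the block is far enough out, replacing $u_n$ by $u_n'$ on $I_1$ still gives a Riesz sequence.

Put $I_0=\{1,\dots,n_0\}\cup I_1$ and $W=\{u_n:n\notin I_0\}^\perp$, so that $\dim W=|I_0|$. The projections of the $u_n'$ on $W$ are linearly independent. Therefore

$$
\dim\big(W\cap\mathcal N(\kappa^2)^\perp\big)\le n_0. \tag{3.5}
$$

*Step 3 (Dimension count).* Put $W_0=W$ and
$$W_i=\{z\in W:z,Lz,\dots,L^{i-1}z\in\mathcal D\}.$$
By (3.3), $LW_1\subset W$, and $L-\kappa^2$ maps $W_1$ injectively into the space in (3.5). If $W_{i+1}=W_i$ with $i\ge1$, then $W_i$ is a finite-dimensional $L$-invariant subspace of $\mathcal D$, so it is trivial. Hence

$$
\dim W_i\le\max(0,n_0+1-i),\qquad i\ge1. \tag{3.6}
$$

Let $\alpha_1,\dots,\alpha_i$ be distinct values taken by $\mu_n$ on $I_0$. None of them is taken outside $I_0$. We claim that every $v\in W$ orthogonal to all the $\mathcal N(\alpha_j)$ has the form $\prod_{j\le i}(L-\alpha_j)z$ with $z\in W_i$.

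Indeed, (3.4) gives $v=(L-\alpha_i)v'$ with $v'\in\mathcal D$. By (3.3), $v'\in W$ and $v'\perp\mathcal N(\alpha_j)$ for $j<i$. By induction, $v'=\prod_{j<i}(L-\alpha_j)z$ with $z\in W_{i-1}$. Since $v'\in\mathcal D$, it follows that $L^{i-1}z\in\mathcal D$, which proves the claim. Consequently the projection of $\sum_{j\le i}\mathcal N(\alpha_j)$ on $W$ has dimension at least $|I_0|-\dim W_i$.

*Step 4 (Selection).* Rado's theorem [25] states that one can choose linearly independent vectors, one from each of finitely many subspaces, provided every subfamily of $j$ subspaces spans a space of dimension at least $j$.

Let $m\ge n_0+1$ be the number of distinct values of $\mu_n$ on $I_0$. A subset of $I_0$ carrying $i$ distinct values has at most $|I_0|-(m-i)$ elements. By (3.6), this is at most $|I_0|-\dim W_i$. Rado's theorem thus gives $\tilde u_n\in\mathcal N(\mu_n)$, $n\in I_0$, whose projections form a basis of $W$. Together with the $u_n$, $n\notin I_0$, they form the required Riesz basis. ∎

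## 4. Frequency Shifts of Arbitrary Size

By (2.4), the frequencies of two domains of equal volume differ asymptotically by a constant $\sigma$, proportional to the difference of their boundary areas. If $\sigma\ne0$, the resulting error in the kernel equation is not negligible.

We produce the shift in two stages. We first add to $A$ an interior term $Q$ of order one, which changes the phase of waves crossing a small region. We then remove $Q$ by a transformation that carries this phase along rays to the actuated boundary. The rays are chosen to meet the boundary obliquely. As a result, the transformation stays Fredholm however large the phase is.

Pseudodifferential operators are classical throughout. We call one *interior* if its kernel has compact support in $\Omega\times\Omega$. We write $r$ for the signed distance to $\partial\Omega$, positive in $\Omega$.

### 4.1 The transformation

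**Proposition 6 (Boundary Phase Transformation).** *Let $\Gamma\neq\emptyset$ and $\sigma\in\mathbb R$. There is a real symmetric interior operator $Q$ of order one, whose principal symbol $q$ has mean $2\sigma$ over $\Omega\times\mathbb S^{d-1}$, and there is a real operator $S$, with the following properties.*

*(a) $S$ is bounded from $H^1_0(\Omega)$ to $H^1_\Gamma$ and from $D(A)$ to $H^2_\Gamma$.*

*(b) The error $F_0=-\Delta S-S(A+Q)$ satisfies, for all small $\delta>0$ and with $C$ independent of $\delta$,*

$$
\|F_0u\|\le C\|\partial_ru\|_{L^2(0<r<\delta)}+C_\delta\|u\|,\qquad u\in D(A). \tag{4.1}
$$

*(c) $S$ is Fredholm of index zero on $L^2(\Omega)$ and extends to a Fredholm operator of index zero on $H^{-1}(\Omega)$.*

*For $\sigma=0$ one can take $Q=0$ and $S=I$.*

*Proof. Step 1 (Construction).* Place the origin at a point of $\Gamma$. Let $\mathcal U$ be a small box about it in boundary normal coordinates $(y,r)$, symmetric in $r$, with $\mathcal U\cap\partial\Omega\subset\Gamma$.

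Let $0\le\alpha\in C^\infty(\mathbb S^{d-1})$ be nonzero and supported near a direction making the angle $\pi/4$ with $\nu(0)$. Let $0\le\beta\in C_c^\infty(-1,1)$ equal $1$ on $[-\frac12,\frac12]$. For small $h>0$ put
$$\psi_+(x,\omega)=\alpha(\omega)\,\beta\Big(\frac{x\cdot\omega}{h}\Big)\,\beta\Big(\frac{|x-(x\cdot\omega)\omega|}{h^2}\Big),\qquad \psi(x,\omega)=C_\sigma\big(\psi_+(x,\omega)-\psi_+(x,-\omega)\big).$$
Extend $\psi$ to $\xi\ne0$ by homogeneity of degree zero. Its support in $x$ is a compact subset of $\mathcal U$, and it has two further properties.

- For $x\in\partial\Omega$, it vanishes for directions near $\pm\nu(x)$.
- The derivative $\omega\cdot\nabla_x\psi$ vanishes near $\partial\Omega$. Indeed, on its support $|x\cdot\nu(0)|$ is comparable to $h$, whereas $|x\cdot\nu(0)|=O(h^2)$ at boundary points with $|x|\le2h$.

By the divergence theorem,
$$\int_{\Omega\times\mathbb S^{d-1}}\omega\cdot\nabla_x\psi=2C_\sigma\int_{\partial\Omega\times\mathbb S^{d-1}}\psi_+\,\omega\cdot\nu ,$$
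and the last integral is positive. Choose $C_\sigma$ so that
$$q=2\,\mathbf 1_\Omega\ \xi\cdot\nabla_x\psi$$
has mean $2\sigma$. This symbol is smooth, real and even in $\xi$. Let $Q$ be a real symmetric operator with principal symbol $q$ and kernel compactly supported in $(\mathcal U\cap\Omega)^2$.

Let $B$ be the operator of order zero on $\mathbb R^d$ obtained by quantizing $e^{i\psi}-1$ and cutting off its kernel to a compact subset of $\mathcal U^2$. It can be taken real, since $\psi$ is odd in $\xi$. Let $O_-$ and $O_+$ denote odd and even extension in $r$. Define

$$
Su=u+(BO_-u)|_\Omega. \tag{4.2}
$$

Odd extension preserves $H^1$ and $H^2$ regularity for functions with zero trace. This proves (a).

*Step 2 (The error).* For $u\in D(A)$,
$$F_0u=\big([-\Delta,B]O_-u\big)|_\Omega-SQu+(Bg)|_\Omega,\qquad g=O_-\Delta u-\Delta O_-u .$$
The commutator has principal symbol $2e^{i\psi}\xi\cdot\nabla_x\psi$. It therefore equals $(I+B)Q$, plus an operator supported outside $\overline\Omega$, plus an operator of order zero. Moreover, $SQu-((I+B)Qu)|_\Omega$ is smoothing, because the reflection of $Qu$ is supported away from $\overline\Omega$. So the first two terms together have norm at most $C\|u\|$.

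In normal coordinates, $\Delta=\partial_r^2+\sum g^{ij}(y,r)\partial_{y_i}\partial_{y_j}$ plus terms of order one. Thus $g=0$ for $r>0$. For $r<0$, with $v=O_-u$,
$$g=r\sum c_{ij}\partial_{y_i}\partial_{y_j}v+\sum c_j\partial_{y_j}v+c_0\partial_rv$$
with smooth coefficients.

The kernel of $B$ satisfies $|\partial_{x'}^{\,l}B(x,x')|\le C_l|x-x'|^{-d-|l|}$. Integrate by parts in $y'$, and use $|r'|\le|x-x'|$ when $r>0>r'$. This gives
$$|Bg(x)|\le C\int_{\mathcal U\cap\{r'<0\}}|x-x'|^{-d}\Big(\frac{|v|}{|r'|}+|\partial_rv|\Big)dx',\qquad r>0 .$$
The integral of $|x-x'|^{-d}$ over $y'$ is at most $C/(r+|r'|)$. Young's inequality in $y$, Hilbert's inequality in $r$ and Hardy's inequality therefore yield
$$\|Bg\|_{L^2(\Omega)}\le C\|\partial_ru\|_{L^2(\mathcal U\cap\Omega)} .$$
Apply this to $\beta(r/\delta)u$. The remaining part $(1-\beta(r/\delta))u$ contributes at most $C_\delta\|u\|$, since its reflection is separated from $\overline\Omega$. This proves (b).

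*Step 3 (Fredholm property on $L^2$).* Use $(y,r)$ as flat coordinates on $\mathbb R^d$, with dual variables $(\eta,\zeta)$. Let $\mathsf r$ be restriction to $\{r>0\}$ and $\mathsf e$ extension by zero. Put
$$S_\pm=\mathsf r(I+B)O_\pm .$$
The operators $S$ and $S_-$ coincide on $L^2(\mathcal U\cap\Omega)$ and are the identity on the respective complements. We show that both $S_+$ and $S_-$ are Fredholm. The argument adapts the asymmetric factorization of Toeplitz-plus-Hankel operators of Basor and Ehrhardt [26].

We use the standard symbol calculus modulo compact operators [27]. Multiplications by continuous functions with a limit at infinity commute, modulo compact operators, with Fourier multipliers that are homogeneous of degree zero and continuous on the sphere. This gives a continuous algebra homomorphism $f\mapsto[f]$ from continuous symbols on $(\mathbb R^d\cup\{\infty\})\times\mathbb S^{d-1}$ to bounded operators modulo compact ones. The operator $I+B$ represents $[e^{i\psi}]$.

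Set
$$f_0(y;\eta,\zeta)=i\psi(y,0;\eta,\zeta)-i\psi(y,0;\eta,-\zeta).$$
Since $\psi$ vanishes near the normal directions, $f_0$ is supported in $|\zeta|\le C|\eta|$. For $\eta\ne0$, define $f(y;\eta,\cdot)$ by cutting off the inverse Fourier transform of $f_0(y;\eta,\cdot)$ to the half-line $r<0$.

The function $f$ is homogeneous of degree zero and is $O(|\eta|/|\zeta|)$ near $\eta=0$. It therefore extends continuously to the sphere. Since $f_0$ is odd in $\zeta$,
$$f(y;\eta,\zeta)-f(y;\eta,-\zeta)=f_0(y;\eta,\zeta).$$
So $i\psi-f$ is even in $\zeta$ at $r=0$.

Put $f_1=\beta(r)f$. Define $f_2=i\psi-f_1$ for $r\ge0$, and extend it so that it is invariant under $(r,\zeta)\mapsto(-r,-\zeta)$. This extension is continuous. Modulo compact operators, the following hold.

- $\mathsf r[e^{i\psi}]=\mathsf r[e^{f_1}][e^{f_2}]$, because the symbols agree for $r\ge0$.
- $\mathsf r[e^{\pm f_1}]=\mathsf r[e^{\pm f_1}]\mathsf e\mathsf r$. Indeed, each multiplier $f_1(x_0,D)$ preserves the functions supported in $r\le0$. This property passes to $[f_1]$ by partitions of unity and uniform approximation, and then to its exponentials.
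- $[e^{\pm f_2}]$ commutes with the reflection in $r$, so it preserves parity.

Hence, modulo compact operators,
$$S_\pm=\big(\mathsf r[e^{f_1}]\mathsf e\big)\big(\mathsf r[e^{f_2}]O_\pm\big),$$
and the two factors have inverses $\mathsf r[e^{-f_1}]\mathsf e$ and $\mathsf r[e^{-f_2}]O_\pm$. Thus $S_\pm$ and $S$ are Fredholm.

The same argument applies to $\theta\psi$ for $0\le\theta\le1$. It joins $S$ to $I$ by a norm-continuous path of Fredholm operators, so the index is zero.

*Step 4 (Fredholm property on $H^{-1}$).* It suffices to study the adjoint $S^*$ on $H^1_0(\Omega)$. In $\mathcal U$ it is conjugate, by the smooth Jacobian, to the flat adjoint $S_-^\dagger$, where
$$S_\pm^\dagger=O_\pm^\dagger(I+B^\dagger)\mathsf e,\qquad(O_\pm^\dagger v)(y,r)=v(y,r)\pm v(y,-r).$$
This formula shows that $S_-^\dagger$ is bounded on $H^1_0$. It also shows that, for $z\in H_0^1$,
$$\partial_yS_-^\dagger z=S_-^\dagger\partial_yz+O(\|z\|),\qquad\partial_rS_-^\dagger z=S_+^\dagger\partial_rz+O(\|z\|)$$
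in $L^2$. Since $S_\pm^\dagger$ are Fredholm on $L^2$, and $S^*-I$ is supported in a compact part of $\mathcal U$, we obtain
$$\|z\|_{H^1}\le C\|S^*z\|_{H^1}+\|\mathcal Kz\|$$
for some compact operator $\mathcal K$ defined on $H^1_0(\Omega)$. So $S^*$ is semi-Fredholm on that space. This holds along the whole path $\theta\psi$, and the index of semi-Fredholm operators is constant along norm-continuous paths [28]. The index is therefore zero, which proves (c). ∎

### 4.2 The shifted spectrum

The next proof is the wave-trace argument of Duistermaat and Guillemin [29] and Ivrii [20], applied to a derivative with respect to the strength of $Q$. Because $Q$ is interior, only transversal reflections have to be considered.

**Proposition 7 (Frequency Shift).** *Assume (A2), and let $Q$ be as in Proposition 6. For $s_0$ large, the ordered eigenvalues $\tilde k_n^2$ of $A+Q+s_0$ satisfy $\tilde k_n-k_n\to\sigma$.*

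*Proof.* Choose $s_0$ so that $A_\theta=A+\theta Q+s_0\ge1$ for $0\le\theta\le1$, and put $\Lambda_\theta=A_\theta^{1/2}$. By analytic perturbation theory [28, Chapter VII], $\Lambda_\theta$ has analytic branches of eigenvalues $l_n(\theta)$ and orthonormal eigenfunctions $\phi_n(\theta)$, with
$$l_n'=\frac{\langle Q\phi_n,\phi_n\rangle}{2l_n}=O(1).$$
Let $N_\theta$ be the counting function of the $l_n(\theta)$. By (2.3), uniformly in $\theta$,

$$
N_\theta(k)=ak^d+O(k^{d-1}),\qquad N_\theta(k+1)-N_\theta(k)=O(k^{d-1}). \tag{4.3}
$$

We first show that, for fixed $\theta$ and every Schwartz function $\rho$ with compactly supported Fourier transform,

$$
\operatorname{tr}\big(Q\rho(k-\Lambda_\theta)\big)=\frac{k^d}{(2\pi)^{d}}\int_{\mathbb R}\rho\int_{\Omega\times\mathbb S^{d-1}}q+o(k^d). \tag{4.4}
$$

Up to $\rho(k+\Lambda_\theta)$, whose contribution is $O(k^{-\infty})$, the operator $\rho(k-\Lambda_\theta)$ equals $\pi^{-1}\int\hat\rho(t)e^{ikt}\cos(t\Lambda_\theta)\,dt$.

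*Step 1 (Short times).* Fix a compact set $\Sigma\subset\Omega$ such that the kernel of $Q$ is supported in the interior of $\Sigma^2$. A wave for $A_\theta$ starting in $\Sigma$ stays within distance $|t|$ of $\Sigma$, since the term $Q$ is a source supported there. So, for $|t|<t_0$ with $t_0$ small, it coincides with the wave for $-\Delta+\theta Q+s_0$ on a large flat torus.

Let $P$ be an operator of order $i\in\{0,1\}$ with kernel supported in $\Sigma^2$ and principal symbol $p_0$. If $\operatorname{supp}\hat\rho\subset(-t_0,t_0)$, the local Weyl law on closed manifolds [30, §29.1] gives

$$
\operatorname{tr}\big(P\rho(k-\Lambda_\theta)\big)=\frac{k^{d-1+i}}{(2\pi)^{d}}\int_{\mathbb R}\rho\int_{\Omega\times\mathbb S^{d-1}}p_0+o(k^{d-1+i}). \tag{4.5}
$$

This proves (4.4) for such $\rho$.

*Step 2 (Other times).* It remains to treat $\hat\rho$ supported in $t_0/2\le|t|\le t_1$, for which $\int\rho=0$.

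Almost every billiard trajectory has only finitely many reflections for $|t|\le t_1$, all transversal [18, §1.3]. By (A2), almost every point of $\Omega\times\mathbb S^{d-1}$ therefore has a neighbourhood of such points that is disjoint from its own image under the billiard flow for $t_0/2\le|t|\le t_1$.

Given $\delta>0$, choose operators $P_0,\dots,P_J$ of order zero, with kernels supported in $\Sigma^2$ and real principal symbols $|\pi_j|\le1$, such that:

- $\sum_j\pi_j^2=1$ on the support of $q$;
- $\int\pi_0^2<\delta$;
- for $j\ge1$, $P_j$ is microsupported in one of the neighbourhoods above.

The operator $Q-\sum_jQP_j^2$ is bounded, so by (4.3) it contributes $O(k^{d-1})$ to the trace.

For $j\ge1$ and the times considered, $P_j\cos(t\Lambda_\theta)QP_j$ is smoothing, uniformly in $t$, because singularities follow the billiard flow. To see the latter, divide the time interval into short pieces. While the singularities are away from the boundary, Egorov's theorem on the torus applies. While they are near a reflection point, $Q$ contributes a smooth source, and the transversal reflection theorem [30, §24.2] applies. By cyclicity of the trace, these terms contribute $O(1)$.

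For $j=0$, apply (4.5) to $P_0^*P_0$ with a nonnegative test function that is positive on $[-1,1]$, and sum over unit intervals. This gives
$$\sum_n|\rho(k-l_n)|\,\|P_0\phi_n\|^2\le(C\delta+o(1))k^{d-1}.$$
Since $|\pi_0|\le1$, we also have $\|P_0^*Q\phi_n\|\le Cl_n+C_\delta$. By Cauchy–Schwarz and (4.3), the term $j=0$ contributes at most $(C\sqrt\delta+o(1))k^d$. As $\delta$ is arbitrary, (4.4) follows.

*Step 3 (Counting).* Let $\rho\ge0$ be even, with $\int\rho=1$ and $\hat\rho$ compactly supported. By (4.3) and (4.4),
$$\partial_\theta(N_\theta*\rho)(k)=-\sum_n\rho(k-l_n)\,l_n'=-\frac{\operatorname{tr}(Q\rho(k-\Lambda_\theta))}{2k}+O(k^{d-2})=-\sigma da\,k^{d-1}+o(k^{d-1}).$$
The left side is $O(k^{d-1})$ uniformly in $\theta$, and $N_0$ satisfies (2.3). Dominated convergence gives
$$(N_1*\rho)(k)=ak^d+b_1k^{d-1}+o(k^{d-1}),\qquad b_1=b-\sigma da .$$

To remove the smoothing, consider the nondecreasing functions
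$$g_k(t)=k^{1-d}\big(N_1(k+t)-ak^d-b_1k^{d-1}\big).$$
By (4.3), $|g_k(t)|\le C(1+|t|)^d$. By Helly's theorem, every sequence $k\to\infty$ has a subsequence along which $g_k$ converges pointwise to a nondecreasing function $g$. This limit satisfies $(g*\rho)(t)=da\,t$ for every $\rho$ as above. Letting $\rho$ approach a Dirac mass gives $g(t)=da\,t$.

Hence $g_k(0)\to0$. So $N_1$ satisfies (2.3) with $b_1$ in place of $b$, and (2.4) gives the result. ∎

## 5. Control Laws for Target Domains of Equal Volume

The previous sections give a pole placement theorem for the entire spectrum. No restriction is placed on the size of the limit $\sigma$, and the prescribed eigenvalues may be multiple.

**Theorem 8 (Assignment of the Entire Spectrum).** *Assume (A1) and (A2). Let $\mu_n\to\infty$ be a nondecreasing real sequence such that $\sqrt{\mu_n}-k_n\to\sigma\in\mathbb R$. Put $M=\operatorname{diag}(\mu_n)$. There are a feedback $K$ and an isomorphism $T:\ell^2\to L^2(\Omega)$ with $TD(M)=D_K$ and $L_KT=TM$. If $\sigma=0$, then $K$ can be chosen compact.*

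*Proof.* Put $\kappa_n=\max(\mu_n,1)^{1/2}$ and use the notation of Section 3.1, so that $D(M)=\mathcal H_2$. Let $Q$ and $S$ be given by Proposition 6.

*Step 1 (Approximate transformation).* Let $\Phi$ map $e_n$ to the $n$-th element of an orthonormal eigenbasis of $A+Q+s_0$. By Proposition 7, $\tilde k_n-\kappa_n\to0$. So $\Phi$ is an isomorphism from $\mathcal H_{-1},\mathcal H_0,\mathcal H_1,\mathcal H_2$ onto $H^{-1},L^2,H_0^1,D(A)$, respectively.

Put $T_1=S\Phi$. Its error in the kernel equation is
$$F:=LT_1-T_1\Lambda^2=F_0\Phi+T_1\operatorname{diag}(\tilde k_n^2-\kappa_n^2-s_0)+pT_1 .$$
This operator is bounded from $\mathcal H_1$ to $L^2$, and its last two terms are negligible.

To treat the first term, let $u=\Phi E_jw$. Then
$$\|\nabla u\|+\|(A-j^2)u\|\le Cj\|u\|.$$
Choose a smooth function $\varphi(r)$, supported in a fixed collar of $\partial\Omega$, with $\varphi=r$ on $[0,\delta]$, $0\le\varphi\le2\delta$ and $\varphi'\ge-C\delta$. The field $Z=\varphi(r)\nabla r$ vanishes on $\partial\Omega$, so integration by parts gives the Rellich identity
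$$\int_\Omega(A-j^2)u\,\big(2Z\cdot\nabla u+u\operatorname{div}Z\big)=2\int_\Omega DZ(\nabla u,\nabla u)+\int_\Omega u\,\nabla u\cdot\nabla\operatorname{div}Z .$$
Since $DZ=\varphi'\,\nabla r\otimes\nabla r+\varphi\nabla^2r$, we obtain
$$\|\partial_ru\|^2_{L^2(0<r<\delta)}\le(C\delta j^2+C_\delta j)\|u\|^2 .$$
By (4.1), $\limsup_jj^{-1}\|F_0\Phi E_j\|\le C\sqrt\delta$ for every small $\delta$. Thus $F$ is negligible.

*Step 2 (Exact transformation).* Consider the equation
$$Xe_n=R(\kappa_n)(F+pX)e_n\quad(n>n_0),\qquad Xe_n=0\quad(n\le n_0).$$
By Lemma 4, its right side is Lipschitz in $X\in\mathcal L(\ell^2,L^2)$ with constant $O(1/\kappa_{n_0})$. It therefore has a solution when $n_0$ is large. The operator $F+pX$ is negligible, so $X:\mathcal H_s\to H^s$ is compact for $s=0,1,2$. By (3.2),
$$u_n:=(T_1+X)e_n\in\mathcal N(\mu_n),\qquad n>n_0 .$$

By Proposition 6(c), $T_1+X:\ell^2\to L^2$ is Fredholm of index zero. Its kernel is finite-dimensional, so it meets the closed span of $\{e_n:n>n_1\}$ trivially for some $n_1\ge n_0$. Then $(u_n)_{n>n_1}$ is a Riesz basis of a closed subspace of codimension $n_1$.

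By (2.4), $\kappa_{n+1}-\kappa_n\to0$, so Lemma 5 applies. It yields an isomorphism $T:\ell^2\to L^2(\Omega)$ that differs from $T_1+X$ on finitely many $e_n$ and satisfies $LT=TM$ on $\mathcal H_2$. Moreover, $T:\mathcal H_s\to H^s_\Gamma$ is bounded and $Y=T-T_1:\mathcal H_s\to H^s$ is compact, for $s=1,2$.

*Step 3 (Extension to $H^{-1}$).* On finite sequences,
$$Y\Lambda^2=LY+F+T(\Lambda^2-M).$$
Each term on the right is compact from $\mathcal H_1$ to $H^{-1}$. So $Y$ extends to a compact operator from $\mathcal H_{-1}$ to $H^{-1}$. By Proposition 6(c), $T:\mathcal H_{-1}\to H^{-1}$ is Fredholm of index zero. Its range contains the dense subspace $L^2$, so it is an isomorphism.

*Step 4 (Control law).* Fix $s>\|p\|_\infty+|\mu_1|$ and define

$$
K=\gamma\,T(M+s)^{-1}T^{-1}(L+s). \tag{5.1}
$$

Steps 2 and 3 show that $K$ is a feedback.

For $u\in H^2$, put $\Pi u=T(M+s)^{-1}T^{-1}(L+s)u\in T\mathcal H_2$. Then $(L+s)(u-\Pi u)=0$ and $Ku=\gamma\Pi u$. The Dirichlet problem for $L+s$ has only the trivial homogeneous solution, so $\gamma u=Ku$ holds exactly when $u=\Pi u$. Since $\Pi$ is the identity on $T\mathcal H_2$, this proves $D_K=T\mathcal H_2$.

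If $\sigma=0$, take $S=I$. Then $\gamma T_1=0$, so $\gamma T=\gamma Y$ and $K$ is compact. ∎

*Proof of Theorem 1.* Necessity is Proposition 2. Conversely, let $|\Omega_*|=|\Omega|$, and let $\mu_n$ be the eigenvalues of $L_*$. Applying (2.4) to both domains gives
$$\sqrt{\mu_n}-k_n\longrightarrow\sigma=\frac{\pi v_{d-1}}{2d\,v_d}\,\frac{|\partial\Omega_*|-|\partial\Omega|}{|\Omega|}.$$
Apply Theorem 8, identifying $\ell^2$ with $L^2(\Omega_*)$ through an orthonormal eigenbasis of $L_*$. If the boundary areas agree, then $\sigma=0$ and the feedback is compact. ∎

**Corollary 9 (Regular Target Domains).** *Assume (A1) and (A2).*

1. *The cube and the ball of volume $|\Omega|$ are target domains. For constant $c>0$, the corresponding closed loop satisfies $\|u(t)\|\le\|T\|\|T^{-1}\|e^{-ct}\|u(0)\|$.*
2. *If $\lambda$ is constant, any decay rate is achieved by a closed loop equivalent to the unchanged equation $w_t=\epsilon\Delta w+\lambda w$, with Dirichlet conditions, on a box of volume $|\Omega|$.*
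3. *If $d=2$, exactly one ellipse, up to congruence, is a target domain under compact feedback. It has the area and perimeter of $\Omega$.*

*Proof.* The first claim follows directly from Theorem 1. For the second, take $c=-\lambda$ and a box of volume $|\Omega|$ with one side of small length $l$. The target then decays at rate at least $\epsilon\pi^2/l^2-\lambda$. For the third, the perimeter of an ellipse of fixed area increases strictly with its eccentricity, from that of the disk to infinity. The isoperimetric inequality places $|\partial\Omega|$ in this range. ∎

The second claim shows that a change of domain alone can stabilize the plant, with no damping added to the target equation.

Proposition 2 also explains the role of the simulated state in [5]. An extended domain has larger volume than the plant, so no static feedback in the sense of Definition 1 can make it a target domain. Under (A1) and (A2), the same square or disk becomes one once it is rescaled to the volume of the plant.

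## 6. Conclusions

For smooth plants satisfying (A1) and (A2), we have classified the target domains that obey the two-term Weyl law. Volume is the only invariant under static boundary feedback, and volume and boundary area are the only invariants under compact feedback. Topology, curvature, spectral multiplicities and bounded reaction coefficients create no further obstruction.

The results establish existence and structure. The transformation is not claimed to be of Volterra type, and we give no explicit bound on its condition number. The control law (5.1) uses infinitely many modes and is shown to be bounded on $H^1$, not on $L^2$. Targets may have corners but plants may not, so the piano of [5] is covered only after smoothing and subject to (A1) and (A2).

Three questions remain open: how the condition number depends on the two shapes, whether (A2) can be removed, and which target domains survive when (A1) fails.
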